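# Robust Distributed Averaging: Exact Game Values for Worst-Case Initial States, Disturbance Gains, and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Khanafer and Başar in which an adversary breaks links of an undirected averaging network while a designer strengthens links. From a prescribed initial state, ranking links by dissipated power is known not to be optimal. We show that the game has an exact solution, on every network and for all budgets, once the adversary also selects the initial disagreement from the unit sphere. For every horizon $T$ and nonincreasing weighting factor $k$, the max–min, min–max, and feedback values have the form $\frac12\int_0^Tk(t)e^{-2\lambda t}dt$, where $\lambda$ is a corresponding min–max version of the algebraic connectivity. The potential-theoretic strategy, which maximizes the guaranteed instantaneous dissipation, achieves the feedback value as its sampling period vanishes. We determine exactly which weighting factors make this true for all networks and budgets with a given $\lambda$. If the adversary cannot disconnect the network, the same strategy, in the same limit, minimizes every $L^p$ disturbance gain. It then also minimizes the worst-case long-run entropy of the disagreement under white noise, from any initial state. The optimal gain is the squared circumradius of an explicit star body, and the optimal entropy is the logarithm of its volume plus a constant.

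## I. Introduction

The robustness of a fixed averaging network can be read from its Laplacian spectrum. The algebraic connectivity determines the worst transient and the disturbance gain. The product of the nonzero eigenvalues determines the volume of the fluctuations caused by noise [3]. These formulas no longer apply when links are switched strategically.

Khanafer and Başar [1] modeled strategic switching as a game whose utility is the integrated squared disagreement. They proposed that both players view the network as a circuit and select links by their potential differences and dissipated power. They asserted that such strategies are optimal from any given initial state, and they gave a sufficient condition for a saddle-point equilibrium (SPE) on short horizons. They left open the existence of optimal controls, the exclusion of Zeno behavior, and the case of restricted information. Etesami [2] later gave a counterexample to the claimed optimal attack and proved that a static, discrete-time version of the attack problem is strongly NP-hard. We use the model of [1] but none of its theorems.

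Related work covers the problem with a single player. The best constant fractional weights solve a semidefinite program [4]. Optimal switching between consensus protocols has been studied through the maximum principle, with explicit results for two and three agents [5]. For general switched systems, Lyapunov methods give guaranteed costs [6], [7]. Choosing the mode of steepest descent is the min-projection rule [8], and greedy gossip has been analyzed through a nonlinear Rayleigh quotient [9]. Our upper bounds are of this familiar kind.

The difficulty lies in the converse. A designer who plans ahead can give up dissipation now in order to steer the state toward a direction that dissipates faster later. Our question is therefore: *can any planning improve on the worst-case performance of the potential-theoretic strategy?* For three standard criteria we show that it cannot. Optimality of this strategy is always meant in the limit of a vanishing sampling period.

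Our contributions are the following.

1. We let the adversary choose the unit initial disagreement and solve both Stackelberg problems of [1], as well as their feedback version (Theorems 1 and 2). This requires a growth condition on the weighting factor, which all nonincreasing factors satisfy. The condition is sharp for the feedback and max–min problems, already when no links can be broken (Theorem 3).
2. For an adversary who cannot disconnect the network, we find the smallest achievable $L^p$ disturbance gain for every $p\in[1,\infty]$ (Theorem 4).
3. For the same adversary, any initial state, and white noise at the nodes, we find the smallest achievable long-run entropy (Theorem 5).
4. We give necessary and sufficient conditions for the order of play to be immaterial and for constant strategies to form an SPE, with worst-case initial states and nonincreasing weighting factors (Theorem 6).

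In each lower bound, the adversary ranks links by the power they would dissipate at a *reference* state rather than at the current one. Without noise the reference is a fixed vector. With noise it is the image of the current state under an optimal transport map. Steering by an auxiliary state is reminiscent of extremal aiming [11], and proving entropy inequalities by transport is an established method [12].

Section II formulates the problems, and Section III solves them. Section IV treats saddle points, and Section V concludes. The Appendix contains the proof of Theorem 3 and the technical results.

### Notation and Terminology

Let $\mathbb H=\{x\in\mathbb R^n:\mathbf 1^Tx=0\}$, let $d=n-1\ge1$ be its dimension, and let $\mathbb S$ be its unit sphere in the Euclidean norm $\|\cdot\|$. The differential entropy of a random vector $X\in\mathbb H$ is $h(X)$, with natural logarithms. The quadratic Wasserstein distance between the law of $X$ and a law $\mu$ is $W_2(X,\mu)$. A piecewise constant function has finitely many switches on each bounded interval.

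## II. Problem Formulation

Consider a connected undirected graph with $n$ nodes, a set $\mathcal E$ of $m$ links, and weights $a_{ij}>0$. The adversary breaks at most $\ell_u$ links, and the designer adds $b>0$ to at most $\ell_v$ weights, where $0\le \ell_u,\ell_v\le m$. In [1] the two budgets are equal. The action sets are
$$U=\{u\in\{0,1\}^{\mathcal E}:\|u\|_1\le\ell_u\},\qquad V=\{v\in\{0,b\}^{\mathcal E}:\|v\|_1\le b\ell_v\}.$$
The resulting Laplacian $L(u,v)$ is defined by the dissipated power
$$q(x;u,v)=x^TL(u,v)x=\sum_{ij\in\mathcal E}(a_{ij}+v_{ij})(1-u_{ij})(x_i-x_j)^2 .$$
Strengthening a broken link has no effect, so we need not forbid it. Let $\Lambda$ be the largest eigenvalue among these matrices.

The average is conserved, so we take $x\in\mathbb H$ to be the disagreement. The dynamics and the utility of the adversary are
$$\dot x=-L(u(t),v(t))x,\quad x(0)=x_0,\qquad J(x_0,u,v)=\frac12\int_0^Tk(t)\|x(t)\|^2dt,$$
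where $k$ is positive and integrable.

**Assumption 1.** Controls are piecewise constant. A *feedback strategy* $\gamma$ consists of a period $\tau>0$, chosen by the designer, and Borel maps that select a constant action for $[j\tau,(j+1)\tau)$ from the state history on $[0,j\tau]$.

We study three problems, in all of which $x_0$ ranges over $\mathbb S$:
$$V_o=\inf_{v(\cdot)}\sup_{x_0,u(\cdot)}J,\qquad V_f=\inf_\gamma\sup_{x_0,u(\cdot)}J,\qquad V_a=\sup_{x_0,u(\cdot)}\inf_{v(\cdot)}J .$$
The subscripts stand for open loop, feedback, and adversary first. The first and last are the min–max and max–min problems of [1], with the initial state added to the adversary's strategy. Every feedback strategy generates a reply to $(x_0,u)$, so $V_a\le V_f$.

The next assumption is needed only for the results on disturbances and noise.

**Assumption 2.** The budget $\ell_u$ is smaller than the edge connectivity. Equivalently, there is $\lambda_{\min}>0$ such that $L(u,v)\succeq\lambda_{\min}I$ on $\mathbb H$ for all $u,v$.

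**Definition 1** (SPE [13]). The strategies $(x_0^\star,u^\star)$ and $v^\star$ form an SPE if, for all $x_0\in\mathbb S$ and all controls $u,v$,
$$J(x_0,u,v^\star)\le J(x_0^\star,u^\star,v^\star)\le J(x_0^\star,u^\star,v).$$

## III. Optimal Strategies

Define the dissipation that the designer can guarantee under each order of play:
$$\phi_v(x)=\min_{u}q(x;u,v),\qquad \Phi_f(x)=\max_v\phi_v(x),\qquad \Phi_a(x)=\min_u\max_vq(x;u,v).$$
The minimum in $\phi_v(x)$ is attained by breaking the $\ell_u$ links that dissipate the most power at $x$. The associated connectivities are
$$\lambda_o=\max_{p}\min_{y\in\mathbb S}\sum_{v}p_v\phi_v(y),\qquad \lambda_f=\min_{y\in\mathbb S}\Phi_f(y),\qquad\lambda_a=\min_{y\in\mathbb S}\Phi_a(y),$$
where $p$ ranges over probability vectors on $V$. They satisfy $\lambda_o\le\lambda_f\le\lambda_a$. When both budgets vanish, all three equal the algebraic connectivity.

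The *potential-theoretic strategy* $\gamma_\tau$ plays on $[j\tau,(j+1)\tau)$ an action that maximizes $\phi_v(x(j\tau))$, with ties broken in a fixed order. It does not depend on $k$ or $T$.

**Remark 1** (Reactive Designers). The proofs of Theorems 1, 2, 4, and 5 use no graph structure. They apply to any finite family of symmetric positive semidefinite matrices $L(u,v)$, positive definite where Assumption 2 is invoked. In particular, the designer's action may be a table $\chi:U\to V$, applied as $v(t)=\chi(u(t))$. We call such a designer *reactive*. Since
$$\max_\chi\min_uq(x;u,\chi(u))=\Phi_a(x),$$
these theorems and Lemma 2 hold for reactive designers with $(\Phi_a,\lambda_a)$ in place of $(\Phi_f,\lambda_f)$.

Put
$$\Psi(\lambda)=\frac12\int_0^Tk(t)e^{-2\lambda t}dt .$$
We call $k$ *$\lambda$-admissible* if
$$k(t)\ge\lambda\int_t^Tk(s)e^{-2\lambda(s-t)}ds\quad\text{for a.e. }t\in[0,T].\tag{1}$$
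A nonincreasing $k$ is admissible for every $\lambda\ge0$, because the right side is then at most $k(t)/2$.

For a constant matrix $L$ and a unit initial state $y$ with $y^TLy\le\lambda$, Jensen's inequality gives $\|x(t)\|\ge e^{-\lambda t}$. This bound fails for time-varying matrices, as (12) below shows. The following lemma says that it survives after integration. Speed limits for such equations appear in [10], where they involve the vector $L(t)y$. Here only the quadratic form $y^TL(t)y$ is constrained.

**Lemma 1.** Let $L(t)$ be a bounded measurable family of symmetric positive semidefinite matrices, and let $\dot x=-L(t)x$ with $x(0)=x_0\ne0$. Let $y$ be a unit vector with $y^TL(t)y\le\lambda$ for a.e. $t$. Put $r=\|x\|$ and $c=(y^Tx_0)^2/\|x_0\|$. Then
$$r(t)+\lambda\int_0^tr(s)\,ds\ge c.\tag{2}$$
If $k$ is $\lambda$-admissible, then
$$\frac12\int_0^Tk\,r^2dt\ge c^2\,\Psi(\lambda).\tag{3}$$
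If in addition $x_0=y$ and equality holds in (3), then $L(t)y=\lambda y$ for a.e. $t$.

*Proof.* The solution never vanishes. Define
$$F=\frac{(y^Tx)^2}{r},\qquad z=y-\frac{y^Tx}{r^2}\,x .$$
Using $\dot r=-x^TLx/r$, we obtain the Picone-type identity
$$\dot F=-\frac{2(y^Tx)\,y^TLx}{r}+\frac{(y^Tx)^2\,x^TLx}{r^3}=r\left(z^TLz-y^TLy\right).$$
Hence $\dot F\ge-\lambda r$. Since $F(0)=c$ and $F\le r$,
$$r(t)\ge F(t)\ge c-\lambda\int_0^tr(s)\,ds,\tag{4}$$
which proves (2).

Let $\eta=r-ce^{-\lambda t}$ and $g=\eta+\lambda\int_0^t\eta$. Inequality (2) says that $g\ge0$. Solving for $\eta$ gives
$$\eta(t)=g(t)-\lambda\int_0^te^{-\lambda(t-s)}g(s)\,ds .$$
By Fubini's theorem and (1),
$$\int_0^Tk\,e^{-\lambda t}\eta\,dt=\int_0^Tg(t)e^{-\lambda t}\Big[k(t)-\lambda\int_t^Tk(s)e^{-2\lambda(s-t)}ds\Big]dt\ge0 .$$
Expanding $r^2=(ce^{-\lambda t}+\eta)^2$ now yields
$$\frac12\int_0^T kr^2\,dt\ge c^2\Psi(\lambda)+\frac12\int_0^T k\eta^2\,dt,$$
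which proves (3).

If $x_0=y$ and equality holds, then $r=e^{-\lambda t}$, and (4) forces $F=r$. Thus $x$ is parallel to $y$. By continuity $x=e^{-\lambda t}y$, and therefore $L(t)y=\lambda y$ a.e. ∎

### A. The Min–Max Problem

**Theorem 1.** Let Assumption 1 hold.

(a) If $k$ is $\lambda_f$-admissible, then $V_f=\Psi(\lambda_f)$. The strategy $\gamma_\tau$ guarantees $J\le V_f+O(\tau)$.

(b) If $k$ is $\lambda_o$-admissible, then $V_o=\Psi(\lambda_o)$. A periodic schedule of period $\tau$ guarantees $J\le V_o+O(\tau)$.

*Proof.* (a) By Lemma 2 in the Appendix, $\gamma_\tau$ ensures $\|x(t)\|\le e^{-(\lambda_f-\eta_\tau)t}$ for all $x_0\in\mathbb S$ and all $u$, where $\eta_\tau=O(\tau)$. This gives the upper bound.

Now fix any feedback strategy. The adversary takes $x_0=y$, a minimizer of $\Phi_f$ on $\mathbb S$. In each period the designer's action $v$ is determined by the past, and the adversary plays a minimizer of $q(y;\cdot,v)$. Then
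$$y^TL(t)y=\phi_{v(t)}(y)\le\lambda_f,$$
and Lemma 1 gives $J\ge\Psi(\lambda_f)$.

(b) Let $p$ attain the maximum in $\lambda_o$. In each period, the designer holds each action $v$ for a time $p_v\tau$. If a period starts at the state $\xi$, then throughout it $\|x\|\le\|\xi\|$ and $\|x-\xi\|\le\Lambda\tau\|\xi\|$. Consequently
$$x^TLx\ge\phi_{v(t)}(\xi)-2\Lambda^2\tau\|\xi\|^2 .$$
The squared norm at the end of the period is thus at most $(1-2\lambda_o\tau+4\Lambda^2\tau^2)\|\xi\|^2$. It follows that $\|x(t)\|^2\le e^{-2\lambda_ot}+O(\tau)$ on $[0,T]$, uniformly in $x_0$ and $u$.

For the lower bound, let $Q\subset\mathbb R^V$ be the convex hull of the compact set $\{(\phi_v(y))_{v\in V}:y\in\mathbb S\}$. The minimax theorem gives
$$\lambda_o=\max_p\min_{z\in Q}p^Tz=\min_{z\in Q}\max_vz_v .$$
Hence there are $y_1,\dots,y_N\in\mathbb S$ and convex weights $\alpha_i$ such that $\sum_i\alpha_i\phi_v(y_i)\le\lambda_o$ for every $v$.

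Fix a control $v(\cdot)$, and let $u_i(t)$ minimize $q(y_i;\cdot,v(t))$, with ties broken in a fixed order. Apply Lemma 1 to the block diagonal matrix with blocks $L(u_i(t),v(t))$. Take both the initial state and the reference vector to be $(\sqrt{\alpha_1}y_1,\dots,\sqrt{\alpha_N}y_N)$. The result is
$$\sum_i\alpha_iJ(y_i,u_i,v)\ge\Psi(\lambda_o).$$
At least one of the pairs $(y_i,u_i)$ therefore earns $\Psi(\lambda_o)$ or more. ∎

When $\ell_u=0$, the number $\lambda_o$ is the largest algebraic connectivity in the convex hull of the available Laplacians, which is a semidefinite program of the type in [4]. For admissible $k$, part (b) then says that no open-loop schedule has a smaller worst-case cost than those constant weights.

### B. The Max–Min Problem

**Theorem 2.** Let Assumption 1 hold, and let $k$ be $\lambda_a$-admissible. Then $V_a=\Psi(\lambda_a)$. If $(y,u^\star)\in\mathbb S\times U$ minimizes $\max_vq(y;u,v)$, then it is optimal for the adversary to choose $x_0=y$ and hold $u^\star$ throughout $[0,T]$.

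*Proof.* Against $u^\star$, every control of the designer satisfies $y^TL(t)y\le\lambda_a$. Lemma 1 gives $J(y,u^\star,v)\ge\Psi(\lambda_a)$.

Conversely, fix $(x_0,u)$ and let the designer use the reactive version of $\gamma_\tau$. This generates a piecewise constant reply. By Lemma 2 and Remark 1, it ensures $\|x(t)\|\le e^{-(\lambda_a-\eta_\tau)t}$. Letting $\tau\to0$ completes the proof. ∎

**Remark 2** (Prescribed Initial States). For nonincreasing $k$ and a given $x_0\ne0$, the same proof shows that
$$\max_{y\in\mathbb S}\frac{(y^Tx_0)^4}{\|x_0\|^2}\Psi(\Phi_a(y))\le\sup_u\inf_vJ(x_0,u,v)\le\|x_0\|^2\Psi(\lambda_a).$$
The bounds coincide when $x_0/\|x_0\|$ minimizes $\Phi_a$ on $\mathbb S$. We do not claim an exact value for other prescribed states.

Condition (1) marks the exact point at which planning can start to pay.

**Theorem 3.** Let $\lambda>0$, and suppose that $k$ is not $\lambda$-admissible. There is a network with four nodes, $\ell_u=0$, $\ell_v=1$, and $\lambda_f=\lambda_a=\lambda$ for which
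$$V_a\le V_f<\Psi(\lambda)=\lim_{\tau\to0}\ \sup_{x_0\in\mathbb S}J(x_0,0,\gamma_\tau).$$

*Proof.* See Appendix A. ∎

Together with Theorem 1(a), this shows that $\gamma_\tau$ is asymptotically optimal for all networks and budgets with $\lambda_f=\lambda$ if and only if (1) holds.

### C. Worst-Case Disturbances

Consider $\dot x=-L(u,v)x+w$ with $x(0)=0$ and $w(t)\in\mathbb H$. For $1\le p\le\infty$, define the gain of a feedback strategy by
$$G_p(\gamma)=\sup_{T,\,u,\,w\ne0}\frac{\|x\|_{L^p[0,T]}}{\|w\|_{L^p[0,T]}}.$$
The case $p=2$ is the $H_\infty$ problem.

**Theorem 4.** Under Assumptions 1 and 2, for every $p\in[1,\infty]$,
$$\inf_\gamma G_p(\gamma)=\lim_{\tau\to0}G_p(\gamma_\tau)=\frac1{\lambda_f}.$$

*Proof.* Write $\lambda=\lambda_f$. For any symmetric positive semidefinite $L$,
$$-(x-2y)^TLx=y^TLy-(x-y)^TL(x-y)\le y^TLy.\tag{5}$$
Fix $\gamma$. Let $y$ minimize $\Phi_f$ on $\mathbb S$, set $w\equiv\lambda y$, and let $u$ minimize $q(y;\cdot,v)$ in each period. By (5),
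$$\frac{d}{dt}\,\frac12\|x-2y\|^2\le\lambda+\lambda(y^Tx-2)\le\lambda(\|x\|-1).$$
Integrating gives $\int_0^T\|x\|\,dt\ge T-2/\lambda$. By Hölder's inequality,
$$\|x\|_{L^p}\ge T^{1/p}\Big(1-\frac2{\lambda T}\Big),\qquad\text{whereas}\qquad\|w\|_{L^p}=\lambda T^{1/p}.$$
Letting $T\to\infty$ shows that $G_p(\gamma)\ge1/\lambda$.

For $\gamma_\tau$, let $r$ and $\Delta$ be as in Lemma 2. By (13) and the dynamics, almost everywhere,
$$\dot r\le-\lambda r+4\Lambda\Delta+\|w\|,\qquad \Delta(t)\le\int_{\max(t-\tau,0)}^t(\Lambda r+\|w\|)\,ds .$$
Two applications of Young's convolution inequality give
$$\lambda\|x\|_{L^p}\le\|w\|_{L^p}+4\Lambda\tau\left(\Lambda\|x\|_{L^p}+\|w\|_{L^p}\right).$$
Hence $G_p(\gamma_\tau)\le(1+4\Lambda\tau)/(\lambda-4\Lambda^2\tau)$ for small $\tau$. ∎

### D. From Potential Theory to Optimal Transport

We now fix an arbitrary $x_0\in\mathbb H$ and subject the nodes to independent unit white noises. The disagreement obeys
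$$dx=-L(u,v)x\,dt+dB,$$
where $B$ is a standard Brownian motion in $\mathbb H$. The designer declares a feedback strategy, and the adversary replies with a control adapted to $B$. The utility of the adversary is
$$H(u,\gamma)=\limsup_{T\to\infty}\frac1T\int_0^Th(x(t))\,dt .$$
For a constant Laplacian this equals $\frac d2\log(\pi e)-\frac12\log\det L|_{\mathbb H}$, which is the uncertainty volume of [3] up to normalization. Under feedback the state is in general not Gaussian.

Define the star body
$$K=\{x\in\mathbb H:\Phi_f(x)\le1\}.$$
Its squared circumradius is $1/\lambda_f$, the optimal gain in Theorem 4. Its volume determines the optimal entropy.

**Theorem 5.** Under Assumptions 1 and 2, for every initial state,
$$\inf_\gamma\sup_uH(u,\gamma)=h^\star:=\log\operatorname{vol}(K)+\log\Gamma\Big(1+\frac d2\Big)+\frac d2 .$$
The strategy $\gamma_\tau$ guarantees $H\le h^\star+O(\sqrt\tau)$.

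*Proof.* Write $\Phi=\Phi_f$. Since $\Phi$ is homogeneous of degree two,
$$\int_{\mathbb H} e^{-s\Phi}dx=s^{-d/2}\,\Xi\quad(s>0),\qquad \Xi=\Gamma\Big(1+\frac d2\Big)\operatorname{vol}(K).$$
Let $\mu$ have density $e^{-\Phi}/\Xi$. Differentiating at $s=1$ shows that $Y\sim\mu$ satisfies
$$\mathbb E\,\Phi(Y)=\frac d2,\qquad h(Y)=\frac d2+\log\Xi=h^\star .\tag{6}$$
For any strategies, Itô's formula gives
$$\frac{d}{dt}\mathbb E\|x\|^2=d-2\,\mathbb E\,x^TLx .\tag{7}$$
By Assumption 2, it follows that $\mathbb E\|x(t)\|^2\le M:=\|x_0\|^2+d/(2\lambda_{\min})$ for all $t$.

*Step 1: the designer's guarantee.* Suppose that the designer uses $\gamma_\tau$. In the notation of Lemma 2,
$$(\mathbb E\Delta^2)^{1/2}\le\Lambda\tau\sqrt M+\sqrt{\tau d}.$$
Thus (13) and the Cauchy–Schwarz inequality give $\mathbb E\Phi(x)\le\mathbb E\,x^TLx+O(\sqrt\tau)$, uniformly in $t$ and $u$. Nonnegativity of relative entropy with respect to $\mu$ gives
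$$h(x(t))\le\mathbb E\Phi(x(t))+\log\Xi .$$
By (7), the time average of $\mathbb E\,x^TLx$ tends to $d/2$. Therefore $H\le h^\star+O(\sqrt\tau)$.

*Step 2: the attack.* Fix any feedback strategy, with period $\tau$. For an integer $N\ge1$, put
$$\delta=\tau/N,\qquad t_j=\tau+j\delta,\qquad X_j=x(t_j),\qquad j\ge0.$$
The adversary breaks nothing on $[0,\tau)$. On $(0,\tau]$ the state is then Gaussian with covariance at least $te^{-2\Lambda t}I$. Its entropy is integrable there, and $h(X_0)$ is finite.

Suppose that the attack has been defined up to $t_j$ and that $h(X_j)$ is finite. By Fact 1 in the Appendix, there is a Borel map $S_j$ such that $Y_j=S_j(X_j)$ has law $\mu$ and is optimally coupled with $X_j$. The designer's action $v_j$ is constant on $[t_j,t_{j+1})$ and known at time $t_j$. On this interval the adversary plays a minimizer of $q(Y_j;\cdot,v_j)$. By (6), the resulting matrix $L_j$ satisfies
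$$\mathbb E\,Y_j^TL_jY_j\le\mathbb E\,\Phi(Y_j)=\frac d2.\tag{8}$$
Lemma 3 shows that $h(X_{j+1})$ is finite, so the construction continues.

*Step 3: a storage function.* Define
$$D(X)=\min\tfrac12\,\mathbb E\|X-2Y\|^2\ge0,$$
where the minimum is over couplings of $X$ with $Y\sim\mu$. The identity $\frac12\|x-2y\|^2=\|x-y\|^2-\frac12\|x\|^2+\|y\|^2$ shows that
$$D(X)=W_2^2(X,\mu)-\tfrac12\mathbb E\|X\|^2+\mathbb E\|Y\|^2 .\tag{9}$$
In particular, the pair $(X_j,Y_j)$ attains $D(X_j)$.

Let $\sigma=\delta e^{-2\Lambda\delta}$. By Lemma 3, $X_{j+1}$ has the law of $Z+\sqrt\sigma\,G$, where
$$Z=e^{-\delta L_j}X_j+R^{1/2}G',\qquad 0\preceq R\preceq(\delta-\sigma)I .$$
Here $R$ is a function of $L_j$, and $G,G'$ are standard Gaussian vectors, independent of each other and of $(X_j,L_j)$.

Integrating (5) along $s\mapsto e^{-sL_j}X_j$ gives
$$\tfrac12\|e^{-\delta L_j}X_j-2Y_j\|^2\le\tfrac12\|X_j-2Y_j\|^2+\delta\,Y_j^TL_jY_j .$$
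The pair $(Z,Y_j)$ is an admissible coupling for $D(Z)$. Taking expectations and using (8), we obtain
$$D(Z)\le D(X_j)+\frac d2\,\delta+\frac d2(\delta-\sigma).$$
Adding $\sqrt\sigma\,G$ raises the second moment by $\sigma d$. Hence Fact 2 and (9) give
$$D(X_{j+1})\le D(Z)+\sigma\Big(h(X_{j+1})-h^\star-\frac d2\Big).$$
Combining the last two inequalities,
$$D(X_{j+1})-D(X_j)\le\sigma\left(h(X_{j+1})-h^\star\right)+(\delta-\sigma)\,d.\tag{10}$$

*Step 4: averaging.* Sum (10) over $j$ and use $D\ge0$. This yields
$$\liminf_{i\to\infty}\frac1i\sum_{j=1}^ih(X_j)\ge h^\star-(e^{2\Lambda\delta}-1)\,d .$$
By Lemma 3, for $t\in[t_j,t_{j+1}]$,
$$h(x(t))\ge h(X_j)-\delta\left(\Lambda d+\Lambda^2M/2\right).$$
The attack therefore earns at least $h^\star-O(\delta)$. Letting $N\to\infty$ proves that $\sup_uH(u,\gamma)\ge h^\star$. ∎

### E. Complexity of the Optimal Strategies

The designer can run $\gamma_\tau$ without computing $\lambda_f$ or $K$. Each action can be found with the threshold device of [14]. Put $s_{ij}=(x_i-x_j)^2$ and $P_{ij}=(a_{ij}+v_{ij})s_{ij}$. Since $\phi_v(x)$ is the sum of all but the $\ell_u$ largest $P_{ij}$,
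$$\phi_v(x)=\max_{\theta\ge0}\Big\{\sum_{ij\in\mathcal E}\min(P_{ij},\theta)-\ell_u\theta\Big\}.$$
The maximum is attained at the $\ell_u$-th largest $P_{ij}$, or at the largest one if $\ell_u=0$. It thus suffices to test the $2m$ thresholds $a_{ij}s_{ij}$ and $(a_{ij}+b)s_{ij}$. For each threshold, the best $v$ strengthens the $\ell_v$ links with the largest values of
$$\min\big((a_{ij}+b)s_{ij},\theta\big)-\min(a_{ij}s_{ij},\theta).$$
One step of $\gamma_\tau$ therefore takes $O(m^2\log m)$ operations for any budgets, whereas the min–max procedure in [1] searches over subsets of links. We make no such claim about computing the values or the optimal attacks.

### F. Illustrative Examples

Both examples have $\ell_u=\ell_v=1$ and $k\equiv1$.

**Example 1: observing the state can be worth a factor of order $n$.** Join a hub to $2N$ other nodes by spokes of weight $1$. Pair these nodes by $N$ rim links of weight $1/N$, and let $b=1$.

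For any $p$, some rim link is strengthened with probability at most $1/N$. Let $y$ be the centered and normalized indicator of one of its endpoints, and break that endpoint's spoke. This gives
$$\lambda_o\le\frac{2/N}{1-1/n}\le\frac3N .$$

Given $x\in\mathbb H$, let $z_j=x_j-x_{\rm hub}$, so that $\sum_jz_j^2\ge\|x\|^2$. Strengthen the rim link with the largest potential difference. If no spoke is broken, then $q\ge\sum_jz_j^2$. If the spoke of $i$ is broken and $i'$ is the partner of $i$, then
$$q\ge\sum_{j\ne i}z_j^2+(z_i-z_{i'})^2\ge\frac13\sum_jz_j^2 .$$
Thus $\lambda_f\ge1/3$. By Theorem 1, $V_o/V_f\to\lambda_f/\lambda_o\ge N/9$ as $T\to\infty$.

**Example 2: the designer may have no best reply.** Take a triangle with all weights equal to $a$. If link $13$ is broken, then for $x\in\mathbb S$,
$$\max_vq=a(s_{12}+s_{23})+b\max(s_{12},s_{23})\ge\Big(a+\frac b2\Big)(s_{12}+s_{23})\ge a+\frac b2 .$$
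Equality holds at $y=(1,0,-1)^T/\sqrt2$. By symmetry $\lambda_a=a+b/2$, and this attack is optimal by Theorem 2.

No action of the designer makes $Ly=\lambda_ay$. If a surviving link is strengthened, the middle entry of $Ly$ is nonzero, and otherwise $Ly=ay$. By the equality case of Lemma 1, no measurable reply attains the infimum $\Psi(\lambda_a)$.

Controls with at most a given number of switches form a compact subset of $L^1$, on which $J$ is continuous. The number of switches therefore diverges along every minimizing sequence. Thus unbounded switching by the designer cannot be excluded, although the adversary never needs to switch in the max–min problem.

## IV. Necessary and Sufficient Conditions for a Value and for a Constant SPE

The formulas above reduce the question of the order of play to static conditions that do not involve the horizon.

**Theorem 6.** Let Assumption 1 hold, and let $k$ be nonincreasing.

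(a) The open-loop game has a value, that is, $V_a=V_o$, if and only if $\lambda_a=\lambda_o$. Likewise, $V_a=V_f$ if and only if $\lambda_a=\lambda_f$.

(b) A state $y\in\mathbb S$ and constant controls $u^\star,v^\star$ form an SPE if and only if
$$q(y;u^\star,v)\le q(y;u^\star,v^\star)\le q(x;u,v^\star)\quad\text{for all }x\in\mathbb S,\ u\in U,\ v\in V.\tag{11}$$

(c) Under Assumption 2, feedback and reactive designers have the same optimal entropy if and only if $\Phi_f\equiv\Phi_a$.

*Proof.* Part (a) follows from Theorems 1 and 2, because $\Psi$ is strictly decreasing.

For (b), suppose that (11) holds, and let $\lambda$ be its middle term. The right inequality gives $\|x(t)\|\le e^{-\lambda t}$ against $v^\star$, so $J(x_0,u,v^\star)\le\Psi(\lambda)$. The left inequality and Lemma 1 give $J(y,u^\star,v)\ge\Psi(\lambda)$. Hence the strategies form an SPE.

Conversely, suppose that they form an SPE, and put $\lambda=\min_{x\in\mathbb S,\,u}q(x;u,v^\star)$. Against $v^\star$, every trajectory satisfies $\|x(t)\|\le e^{-\lambda t}$, and a minimizing pair achieves equality. Since $(y,u^\star)$ is a best reply, it also achieves equality, so $q(y;u^\star,v^\star)=\lambda$. This is the right inequality of (11).

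Now suppose that $q(y;u^\star,v)>\lambda$ for some $v$. The designer can play $v$ on a short initial interval and $v^\star$ afterwards. This makes $\|x(t)\|<e^{-\lambda t}$ for all $t>0$, which contradicts the SPE property.

For (c), Theorem 5 and Remark 1 show that the two optimal entropies agree exactly when $\int e^{-\Phi_f}=\int e^{-\Phi_a}$. The claim follows because $\Phi_f\le\Phi_a$ and both functions are continuous. ∎

**Remark 3.** Condition (11) has three parts: $u^\star$ minimizes the algebraic connectivity given $v^\star$, $y$ is a Fiedler vector of the resulting network, and $v^\star$ strengthens the surviving links with the largest potential differences at $y$. Suppose that at $b=0$ the minimizing attack is unique, its Fiedler eigenvalue is simple, and the $\ell_v$ largest differences on surviving links strictly exceed the others. By continuity, (11) can then be satisfied for all small $b$, and the resulting SPE is valid on every horizon.

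## V. Conclusion

We have computed the values of the adversarial averaging game on undirected networks for worst-case initial states, under the growth condition (1). For attacks that cannot disconnect the network, we have also found the optimal disturbance gains and the optimal entropy. One potential-theoretic feedback strategy, computable in polynomial time per step, is asymptotically optimal for all three criteria.

Several problems remain. For the quadratic cost from a general prescribed initial state we have only the bounds of Remark 2. For white noise we have treated the entropy and not the variance. Our proofs also rely on symmetry and on arbitrarily fast switching, so directed networks and a fixed minimum dwell time need further ideas.

## Appendix

### A. Proof of Theorem 3

Since (1) fails, there is $b\in(0,\lambda)$ such that
$$\omega(t)=k(t)-b\int_t^Tk(s)e^{-2\lambda(s-t)}ds$$
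is negative on a set of positive measure. Approximating the indicator of this set, we obtain a smooth $f$ with compact support in $(0,T)$ and $\int_0^Tf^2e^{-2\lambda t}\omega\,dt<0$.

Take the complete graph on four nodes with all weights equal to $a=(\lambda-b)/4$. On $\mathbb H$,
$$\Phi_f(x)=\Phi_a(x)=4a\|x\|^2+b\big(\max_ix_i-\min_ix_i\big)^2 .$$
If $c$ is the midpoint of the range of $x$, then
$$\|x\|^2\le\sum_i(x_i-c)^2\le\big(\max_ix_i-\min_ix_i\big)^2.$$
Hence $\lambda_f=\lambda_a=\lambda$, and the minimizers on $\mathbb S$ are the six permutations of $y=\frac12(1,1,-1,-1)^T$.

Complete $y$ to an orthonormal basis of $\mathbb H$ by $z=\frac12(1,-1,1,-1)^T$ and $z'=\frac12(1,-1,-1,1)^T$. The incidence vectors of the links $13$, $24$, $14$, $23$ are $y+z'$, $y-z'$, $y+z$, $y-z$, respectively.

*Step 1: the cost of $\gamma_\tau$.* Let $L^\star$ be the average of the two Laplacians obtained by strengthening $13$ and $24$. Then $L^\star y=\lambda y$, and $x^TL^\star x\le\Phi_f(x)$ for all $x$.

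Let $x$ be the trajectory of $\gamma_\tau$ from $y$, and put $\xi=e^{-\lambda t}y$. Then $\dot\xi=-L^\star\xi$ and $\xi^TL\xi\le\Phi_f(\xi)=\xi^TL^\star\xi$. By positive semidefiniteness and Lemma 2,
$$\frac d{dt}\|x-\xi\|^2\le(\xi^TL\xi-x^TLx)+(x^TL^\star x-\xi^TL^\star\xi)\le\Phi_f(x)-x^TLx\le\eta_\tau .$$
Thus $J(y,0,\gamma_\tau)\to\Psi(\lambda)$. Lemma 2 also bounds the cost from every $x_0\in\mathbb S$ by $\Psi(\lambda)+O(\tau)$. This proves the equality in the theorem.

*Step 2: a better control from $y$.* For $|\beta|\le1$, form the following convex combination of actions. Give weight $(1-|\beta|)/2$ to each of the links $13$ and $24$. Give weight $|\beta|$ to link $14$ if $\beta\ge0$, and to link $23$ otherwise. The resulting matrix leaves the span of $y$ and $z$ invariant and acts there as
$$4aI+b\begin{pmatrix}1&\beta\\ \beta&|\beta|\end{pmatrix}.$$
Writing $x=\alpha(y+\theta z)$, with $\alpha(0)=1$ and $\theta(0)=0$, we obtain
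$$\dot\alpha=-(\lambda+b\beta\theta)\alpha,\qquad\dot\theta=b\left(\theta-\beta-|\beta|\theta+\beta\theta^2\right).$$
Choose $\beta=\epsilon(f-\dot f/b)$ with $\epsilon>0$ small. Gronwall's inequality gives $\theta=\epsilon f+O(\epsilon^2)$ uniformly on $[0,T]$. Therefore
$$\log\alpha=-\lambda t+\epsilon^2\Big(\frac{f^2}2-b\int_0^tf^2\Big)+O(\epsilon^3),$$
and
$$\|x(t)\|^2=\alpha^2(1+\theta^2)=e^{-2\lambda t}\Big[1+2\epsilon^2\Big(f(t)^2-b\int_0^tf^2\Big)+O(\epsilon^3)\Big].\tag{12}$$
By Fubini's theorem, the cost equals
$$\Psi(\lambda)+\epsilon^2\int_0^Tf^2e^{-2\lambda t}\omega\,dt+O(\epsilon^3),$$
which is below $\Psi(\lambda)$ for small $\epsilon$.

By the relaxation theorem [15, Ch. 2], a trajectory driven by convex combinations of the actions is a uniform limit on $[0,T]$ of trajectories driven by the actions themselves. These controls can in turn be approximated in $L^1$ by controls that switch only on a uniform grid. Hence some control that switches only at multiples of some $\tau_0>0$ has cost below $\Psi(\lambda)$ from $y$.

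*Step 3: all initial states.* By continuity and symmetry, there are $\kappa>0$ and an open neighborhood $\mathcal O\subset\mathbb S$ of the six minimizers with the following property. From each state in $\mathcal O$, a permuted copy of the above control costs at most $\Psi(\lambda)-\kappa$.

On the compact set $\mathbb S\setminus\mathcal O$ we have $\Phi_f\ge\lambda+2\kappa'$ for some $\kappa'>0$. The direction $x/\|x\|$ moves with speed at most $\Lambda$. Along any trajectory starting in this set, we therefore have $\Phi_f(x/\|x\|)\ge\lambda+\kappa'$ up to a time $t_0>0$ that is independent of the initial state and the control. By (14), the strategy $\gamma_\tau$ then gives
$$\|x(t)\|\le\exp\big(-\lambda t-\kappa'\min(t,t_0)+\eta_\tau t\big).$$
For $\tau=\tau_0/N$ with $N$ large, the resulting cost is below $\Psi(\lambda)$ by a uniform margin.

Use the control of Step 2, suitably permuted, when $x_0\in\mathcal O$, and use $\gamma_\tau$ otherwise. This is a feedback strategy, and it shows that $V_f<\Psi(\lambda)$. ∎

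### B. Technical Results

**Lemma 2.** Let the designer apply $\gamma_\tau$ along any continuous path $x$ in $\mathbb H$. Put $r=\|x\|$ and $\Delta(t)=\|x(t)-x(j\tau)\|$ for $t\in[j\tau,(j+1)\tau)$. For every action of the adversary,
$$x^TLx\ge\Phi_f(x)-4\Lambda r\Delta .\tag{13}$$
If $\dot x=-Lx$ and $x_0\ne0$, then, with $\eta_\tau=4\Lambda^2\tau e^{\Lambda\tau}$,
$$x^TLx\ge\Phi_f(x)-\eta_\tau r^2,\qquad \dot r\le-\big(\Phi_f(x/r)-\eta_\tau\big)r.\tag{14}$$

*Proof.* Each function $\sqrt{q(\cdot;u,v)}$ is a seminorm with Lipschitz constant at most $\sqrt\Lambda$. The function $\sqrt{\Phi_f}$ has the same Lipschitz bound, being a maximum of minima of these seminorms. By the choice of $v$, we have $q(x(j\tau);u,v)\ge\Phi_f(x(j\tau))$ for every $u$. Hence
$$\sqrt{x^TLx}\ge\sqrt{\Phi_f(x)}-2\sqrt\Lambda\,\Delta .$$
For $A,C\ge0$ we have $\max(A-C,0)^2\ge A^2-2AC$. Together with $\Phi_f(x)\le\Lambda r^2$, this gives (13).

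If $\dot x=-Lx$, then $-\Lambda r\le\dot r\le0$. Thus $\Delta(t)\le\Lambda\tau\,r(j\tau)\le\Lambda\tau e^{\Lambda\tau}r(t)$, and (14) follows. ∎

**Lemma 3.** Let $X\in\mathbb H$ have finite entropy and $\mathbb E\|X\|^2\le M$. Let $L$ be a random symmetric operator on $\mathbb H$ with $0\preceq L\preceq\Lambda I$. Let $X^+$ be the solution at time $s>0$ of $dx=-Lx\,dt+dB$, $x(0)=X$, where $B$ is independent of $(X,L)$. Put $\sigma=se^{-2\Lambda s}$.

Then $(X,X^+)$ has the law of
$$\big(X,\ e^{-sL}X+R^{1/2}G'+\sqrt\sigma\,G\big),$$
where $R$ is a function of $L$ with $0\preceq R\preceq(s-\sigma)I$, and $G,G'$ are standard Gaussian vectors independent of each other and of $(X,L)$. Moreover, $h(X^+)$ is finite and
$$h(X^+)\ge h(X)-s\left(\Lambda d+\Lambda^2M/2\right).$$

*Proof.* Given $(X,L)$, the vector $X^+$ is Gaussian with mean $e^{-sL}X$ and covariance $\Sigma=\int_0^se^{-2tL}dt$. Since $\sigma I\preceq\Sigma\preceq sI$, the first claim holds with $R=\Sigma-\sigma I$.

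Conditioning does not increase entropy, so
$$h(X^+)\ge h(X^+\mid X)\ge\frac d2\log(2\pi e\sigma).$$
The second moment of $X^+$ is finite, and hence so is $h(X^+)$. Also,
$$\mathbb E\|X^+-X\|^2\le s^2\Lambda^2M+sd.$$
By subadditivity of entropy and the Gaussian maximum entropy bound,
$$h(X)+\frac d2\log(2\pi e\sigma)\le h(X,X^+)=h(X^+,X^+-X)\le h(X^+)+\frac d2\log\Big(2\pi es\Big(1+\frac{s\Lambda^2M}{d}\Big)\Big).$$
The last claim follows from $\log(1+t)\le t$. ∎

We also use two published results. In both, $\mu$ is a law on $\mathbb H$ with finite second moment and finite entropy $h(\mu)$.

**Fact 1** (Brenier's theorem [16], [17, Ch. 6]). If $X$ has a density and a finite second moment, there is a Borel map $S$ such that $S(X)\sim\mu$ and $\mathbb E\|X-S(X)\|^2=W_2^2(X,\mu)$.

**Fact 2** (Evolution variational inequality for the heat flow [17, Ch. 11]). If $Z$ has a finite second moment, $G$ is an independent standard Gaussian vector, and $\sigma>0$, then
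$$W_2^2(Z+\sqrt\sigma\,G,\mu)-W_2^2(Z,\mu)\le\sigma\left(h(Z+\sqrt\sigma\,G)-h(\mu)\right).$$

In [17], Fact 2 appears as $\frac12\frac d{dt}W_2^2(\rho_t,\mu)\le h(\rho_t)-h(\mu)$, where $\rho_t$ is the law of $Z+\sqrt{2t}\,G$. The form above follows by integrating over $[0,\sigma/2]$, because $h(\rho_t)$ is nondecreasing.
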